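\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Explicit Density Approximation from Rank Statistics\\ Using an Elementary Bernstein Kernel Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank histograms compare a density $p$ with a reference density $\tilde p$ without evaluating a likelihood. The main theorem of de Frutos, V\'azquez, Olmos and M\'iguez (arXiv:2506.04700) asserts that $p$ is recovered pointwise from these histograms through the dual Bernstein basis, whenever both densities are continuous and $\tilde p$ is positive. We show that this statement is false as printed, even for real-analytic densities. We then prove it, with no added hypothesis, after one correction: each dual polynomial is replaced by the normalized Bernstein polynomial. The resulting operator is the classical one of Durrmeyer, and our contribution is the proof. It consists of the binomial theorem, one Cauchy--Schwarz inequality and one splitting of an integral. It needs no moment computation, no approximation theorem and no bound on $p/\tilde p$. For the uncorrected formula, we show that i) its limit is correct whenever it exists, and ii) the limit exists under a weighted Dini condition.
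\end{abstract}

\section{Introduction}

An implicit generative model produces samples but supplies no formula for their density. The invariant statistical loss (ISL) of \cite{isl} trains such a model from ranks alone. One draw from a pdf $p$ is ranked among $K$ draws from a pdf $\tilde p$, and the pmf $\Q_K$ of this rank is compared with the uniform one.

De Frutos, V\'azquez, Olmos and M\'iguez \cite{source} proposed to reconstruct the density itself from $\Q_K$. Their hypothesis is
\begin{equation}\label{H}
p,\tilde p\ \text{are continuous pdfs on }\R,\qquad \tilde p(x)>0\ \text{for all }x. \tag{H}
\end{equation}
Let $\tilde F$ be the cdf of $\tilde p$, let $b_{m,K}(t)=\binom Km t^m(1-t)^{K-m}$, and let $\tilde b_{m,K}$ be the dual basis \cite{juttler}, that is, the polynomials of degree at most $K$ with $\int_0^1\tilde b_{m,K}\,b_{n,K}=\delta_{mn}$. The result that gives their paper its title \cite[Theorem 4.4]{source} states that, under \eqref{H},
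\begin{equation}\label{eq:dual}
p_K(x):=\tilde p(x)\sum_{m=0}^K\Q_K(m)\,\tilde b_{m,K}\bigl(\tilde F(x)\bigr)
\end{equation}
tends to $p(x)$ for every $x$.

\textbf{This statement is false, so we cannot prove it as printed.} For every admissible $\tilde p$, the density with cdf $\tilde F^{1/4}$ makes $p_K$ diverge at the median of $\tilde p$ (Theorem~\ref{thm:div}). We prove the same conclusion, from the same hypothesis and the same data $\Q_K$, for
\begin{equation}\label{eq:plus}
p_K^+(x):=\tilde p(x)\sum_{m=0}^K\Q_K(m)\,(K+1)\,b_{m,K}\bigl(\tilde F(x)\bigr).
\end{equation}
This is Theorem~\ref{thm:main}. The correction stays close to the original in two ways. First, $p_K^+$ is an explicit weighted average of $p_0,\dots,p_K$ (Theorem~\ref{thm:avg}). Second, the description of the experiments in \cite[Appendix D.5.1]{source} already uses $b_{m,K}$ in place of $\tilde b_{m,K}$, and \eqref{eq:plus} is that formula with the factor $K+1$ needed for total mass one.

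In the variable $t=\tilde F(x)$, formula \eqref{eq:plus} is the Bernstein--Durrmeyer operator \cite{durrmeyer,lupas} applied to the density ratio. Its convergence theory for integrable functions goes back to Derriennic \cite{derriennic}, and we claim neither the operator nor the fact that it converges. Within the ISL literature, the closest result is that of Stein and de Frutos \cite[Section 2.1]{stein}, who recover the ratio from a piecewise-constant rank histogram when it is continuous on the closed interval $0\le t\le1$. Under \eqref{H} the ratio may be unbounded, as it is for two Gaussians with equal variances and different means. Our proof treats bounded and unbounded ratios alike, by dominating the Durrmeyer kernel with the kernel $(1-(t-u)^2)^K$ from Landau's proof of the Weierstrass theorem \cite{landau}.

\section{Ranks and the invariant statistical loss}\label{sec:prelim}

This section recalls two identities from \cite{isl}, with their derivations. Both hold for arbitrary pdfs $p,\tilde p$ and every integer $K\ge0$.

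\subsection{The law of the rank}

Take independent draws $y\sim p$ and $\tilde y_1,\dots,\tilde y_K\sim\tilde p$, and let $\Q_K$ be the pmf of $A_K:=\#\{k:\tilde y_k\le y\}$. Given $y$, this count is binomial with success probability $\tilde F(y)$, so
\begin{equation}\label{eq:Q}
\Q_K(m)=\int_\R b_{m,K}\bigl(\tilde F(y)\bigr)\,p(y)\dd y,\qquad m=0,\dots,K.
\end{equation}
If $p=\tilde p$, the $K+1$ draws are exchangeable and almost surely distinct. All ranks are then equally likely, which says that
\begin{equation}\label{eq:unif}
\int_\R b_{m,K}\bigl(\tilde F(y)\bigr)\,\tilde p(y)\dd y=\frac1{K+1}.
\end{equation}

\subsection{The discrepancy $d_K$}

The ISL discrepancy is
\[
d_K(p,\tilde p):=\frac1{K+1}\sum_{m=0}^K\Bigl|\Q_K(m)-\frac1{K+1}\Bigr|.
\]
By \eqref{eq:Q}, each $\Q_K(m)$ is the integral of a bounded continuous function against $p$. Hence $d_K$ is weakly continuous and convex in $p$, as shown in \cite[Theorems 3.1 and 3.2]{source}. Our correction does not affect those results.

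\section{A positive Bernstein approximation of the density}\label{sec:main}

\subsection{Kernel bound and convergence}

Substituting \eqref{eq:Q} into \eqref{eq:plus} expresses $p_K^+$ through the Durrmeyer kernel
\[
\kappa_K(t,u):=(K+1)\sum_{m=0}^K b_{m,K}(t)\,b_{m,K}(u).
\]
The sum is the probability that two coins with biases $t$ and $u$, each tossed $K$ times, show the same number of heads. It is at most the square of the Bhattacharyya coefficient \cite{bhatt} of the two binomial laws, and the binomial theorem evaluates that coefficient exactly.

\begin{lemma}[Kernel bound]\label{lem:kernel}
For all $t,u\in[0,1]$,
\[
0\le\kappa_K(t,u)\le(K+1)\bigl(1-(t-u)^2\bigr)^K.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

Away from the diagonal the kernel is therefore uniformly small. The tails of $p$ and $\tilde p$ matter only through their total mass, and only local hypotheses remain.

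\begin{theorem}[Explicit density approximation, corrected]\label{thm:main}
Let $p,\tilde p$ be pdfs on $\R$. If both are continuous at $x$ and $\tilde p(x)>0$, then
\[
\lim_{K\to\infty}p_K^+(x)=p(x).
\]
In particular, under \eqref{H} this holds for every $x\in\R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
By \eqref{eq:unif}, $p_K^+$ is a pdf. It is the density of the $(A_K+1)$th smallest of $K+1$ fresh draws from $\tilde p$. Under \eqref{H}, dominated convergence also gives $\|p_K^+-p\|_{L^1}=2\int\max(p-p_K^+,0)\to0$.
\end{remark}

\subsection{Comparison with earlier proofs}

The argument in \cite{source} passes through a Riesz representation, a quantile change of variables, an inverse Gram matrix and a Schauder-basis claim. Remark~\ref{rem:gaps} locates its errors.

The shortest correct argument that we know of for the Durrmeyer operator follows Bernstein's pattern. One computes the first two moments of $\kappa_K(t,\cdot)$ from beta and binomial moments, applies Chebyshev's inequality, and splits the integral. This controls the \emph{mass} of the kernel away from $t$, so the error bound contains the supremum of the function being approximated; see \cite[Corollary 5.1]{bdfm} for a bound of this form. Boundedness is also assumed in the pointwise theorem of \cite{berdysheva}. To reach \eqref{H}, that argument needs a separate localization estimate. For an estimate of this kind for the related Sz\'asz--Mirakjan--Durrmeyer operators, see \cite[Theorem 17]{abel}.

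Lemma~\ref{lem:kernel} controls the \emph{height} of the kernel, and so replaces the moments, Chebyshev's inequality and the localization estimate at once. We have not seen this proof in print, although an inequality this elementary may have been noticed before.

\section{The $L^2$-projection and its limits}\label{sec:proj}

We now return to the printed formula \eqref{eq:dual}. Nothing in this section is needed for Theorem~\ref{thm:main}. Assume \eqref{H}, write $\ip fg=\int_0^1fg$, and set
\[
\tilde q:=(p/\tilde p)\circ\tilde F^{-1},\qquad
\tilde q_K:=\sum_{m=0}^K\Q_K(m)\,\tilde b_{m,K},\qquad\text{so that}\quad p_K=\tilde p\cdot(\tilde q_K\circ\tilde F).
\]
Since $\tilde F$ is a $C^1$ diffeomorphism of $\R$ onto $(0,1)$, the function $\tilde q$ is a continuous pdf on the open interval $(0,1)$. Every such pdf occurs, by taking $p=\tilde p\cdot(\tilde q\circ\tilde F)$.

\subsection{Legendre interpretation}

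Let $P_n$ be the Legendre polynomial with $P_n(1)=1$, and put $\ell_n(t)=P_n(1-2t)$. The projection identity in \cite[Theorem 4.2]{source} is valid in the following form.

\begin{theorem}[Projection identity]\label{thm:proj}
With $c_n:=\ip{\tilde q}{\ell_n}$, we have
\[
\tilde q_K=\sum_{n=0}^K(2n+1)\,c_n\,\ell_n .
\]
If $\tilde q\in L^2(0,1)$, this is its orthogonal projection onto the polynomials of degree at most $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

The printed theorem thus asserts that the Legendre series of every continuous pdf on $(0,1)$ converges at every interior point. Two classical obstructions apply: endpoint singularities of order $3/4$ (see \cite[Chapter IX]{szego}, and compare \cite{pollard}) and unbounded Lebesgue constants \cite{haar}. Both occur under \eqref{H}.

\begin{theorem}[Divergence of the printed formula]\label{thm:div}
Let $\tilde p$ be any continuous positive pdf, and let $x_0$ be its median.
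\begin{enumerate}[label=(\roman*)]
\item The pdf $p=\frac14\tilde F^{-3/4}\,\tilde p$ satisfies \eqref{H}, and for every even $K\ge2$,
\[
|p_K(x_0)-p_{K-1}(x_0)|\ge\tilde p(x_0)>0.
\]
\item There is a pdf $p$ satisfying \eqref{H}, with $\tilde q\in C([0,1])$ and $\frac12\le\tilde q\le\frac32$, for which the sequence $p_K(x_0)$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

For the logistic law, part (i) gives $\tilde p(x)=e^{-x}(1+e^{-x})^{-2}$ and $p(x)=\frac14e^{-x}(1+e^{-x})^{-5/4}$. Both are bounded and real-analytic, with exponential tails.

\begin{remark}\label{rem:gaps}
The proof in \cite{source} asserts that $\tilde q$ is continuous on the closed interval, which fails in (i). It then treats $\tilde q_K$ as a partial sum in a Schauder basis of $C([0,1])$, which (ii) rules out.

The bound $\|\tilde q_K-1\|_\infty\le(K+1)^2d_K$ of \cite[Theorem 4.3]{source} needs the same correction. Indeed, $\tilde b_{0,1}=4-6t$ and $\tilde b_{1,1}=6t-2$ give $\|\tilde q_1-1\|_\infty=6d_1$. For the corrected formula the bound follows from $0\le b_{m,K}\le1$:
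\[
\Bigl|\frac{p_K^+}{\tilde p}-1\Bigr|
=(K+1)\Bigl|\sum_{m=0}^K\Bigl(\Q_K(m)-\frac1{K+1}\Bigr)\,b_{m,K}\circ\tilde F\Bigr|\le(K+1)^2d_K .
\]
\end{remark}

\subsection{Convergence of the printed formula}

The Durrmeyer operator is diagonal in the Legendre basis \cite{derriennic}, and it acts as a de la Vall\'ee Poussin summation method \cite{berens}. Combined with Theorem~\ref{thm:main}, this shows that the printed theorem can fail only through the nonexistence of the limit.

\begin{theorem}[Averaging]\label{thm:avg}
Under \eqref{H},
\[
p_K^+=\sum_{j=0}^Kw_{j,K}\,p_j,\qquad
w_{j,K}:=\frac{2j+2}{K+j+2}\prod_{i=1}^j\frac{K+1-i}{K+1+i},
\]
and these weights are positive and sum to one. For every $x\in\R$,
\[
\liminf_{K\to\infty}p_K(x)\le p(x)\le\limsup_{K\to\infty}p_K(x).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Existence of the limit follows from Dini's test. For Legendre series this test is a known consequence of equiconvergence \cite[Theorem 9.1.2]{szego}. We prove it directly, with the difference-quotient device that Chernoff \cite{chernoff} used for Fourier series.

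\begin{theorem}[Convergence under a Dini condition]\label{thm:dini}
Assume \eqref{H}, fix $x\in\R$ and put $t=\tilde F(x)$. If
\begin{equation}\label{eq:dini}
\int_0^1\Bigl|\frac{\tilde q(u)-\tilde q(t)}{u-t}\Bigr|\,\frac{\mathrm du}{(u(1-u))^{1/4}}<\infty,
\end{equation}
then $p_K(x)\to p(x)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dini}.
\end{proof}

\begin{remark}
By Cauchy--Schwarz, \eqref{eq:dini} holds at every $x$ if $p/\tilde p$ is locally H\"older continuous and $\int p^2/\tilde p<\infty$. For the density with cdf $\tilde F^a$ it holds exactly when $a>1/4$. The example in Theorem~\ref{thm:div}(i) is thus the borderline case.
\end{remark}

\section{Summary and concluding remarks}

A continuous density can be recovered at every point from its rank histograms against a continuous positive reference. The dual Bernstein formula of \cite{source} does not achieve this in general, because it is a partial sum of a Legendre series. The normalized Bernstein formula does, and a single pointwise bound on its kernel proves it without any condition on the tails. The corrected formula also requires no matrix inversion and always returns a probability density.

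\appendix

\section{Proofs of Section~\ref{sec:main}}

This appendix contains the whole proof of the corrected theorem. It relies only on \eqref{eq:Q} and \eqref{eq:unif}.

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\begin{proof}
All terms are nonnegative, so
\begin{align*}
\sum_{m=0}^K b_{m,K}(t)\,b_{m,K}(u)
&\le\Bigl(\sum_{m=0}^K\sqrt{b_{m,K}(t)\,b_{m,K}(u)}\Bigr)^2
=\bigl(\sqrt t\,\sqrt u+\sqrt{1-u}\,\sqrt{1-t}\,\bigr)^{2K}\\
&\le\bigl((t+1-u)(u+1-t)\bigr)^K=\bigl(1-(t-u)^2\bigr)^K.
\end{align*}
The first equality is the binomial theorem, and the second inequality is Cauchy--Schwarz in $\R^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $t=\tilde F(x)$ and $c=p(x)/\tilde p(x)$. By \eqref{eq:unif}, $\int_\R\kappa_K(t,\tilde F(y))\,\tilde p(y)\dd y=\sum_m b_{m,K}(t)=1$. With \eqref{eq:Q} this gives
\[
\frac{p_K^+(x)-p(x)}{\tilde p(x)}=\int_\R\kappa_K\bigl(t,\tilde F(y)\bigr)\bigl(p(y)-c\,\tilde p(y)\bigr)\dd y .
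\]
Given $\varepsilon>0$, continuity at $x$ provides an interval $I=[x-h,x+h]$ on which $\tilde p>0$ and $|p-c\tilde p|\le\varepsilon\tilde p$. The integral over $I$ is then at most $\varepsilon$ in absolute value. For $y\notin I$,
\[
|\tilde F(y)-t|\ge\delta:=\min\{\tilde F(x+h)-t,\ t-\tilde F(x-h)\}>0 .
\]
Since $\int_\R|p-c\tilde p|\le1+c$, Lemma~\ref{lem:kernel} yields
\[
\frac{|p_K^+(x)-p(x)|}{\tilde p(x)}\le\varepsilon+(1+c)(K+1)(1-\delta^2)^K .
\]
Let $K\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Proofs of Section~\ref{sec:proj}}

The results on the printed formula use the following standard facts about Legendre polynomials.
\begin{itemize}
\item Rodrigues' formula, orthogonality and the central values \cite[Chapter IV]{szego}:
\begin{gather*}
\ell_n(u)=\frac1{n!}\frac{\mathrm d^n}{\mathrm du^n}\bigl[u^n(1-u)^n\bigr],\qquad
\ip{\ell_n}{\ell_m}=\frac{\delta_{nm}}{2n+1},\\
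P_{2k+1}(0)=0,\qquad |P_{2k}(0)|=\prod_{j=1}^k\frac{2j-1}{2j}.
\end{gather*}
\item The Christoffel--Darboux formula \cite[Theorem 3.2.2]{szego}: for $u\ne t$,
\begin{equation}\label{eq:CD}
\sum_{n=0}^K(2n+1)\ell_n(t)\ell_n(u)=\frac{K+1}2\cdot\frac{\ell_K(t)\ell_{K+1}(u)-\ell_{K+1}(t)\ell_K(u)}{t-u}.
\end{equation}
\item Laplace's formula \cite[Theorem 8.21.2]{szego}, used only for Theorem~\ref{thm:div}(ii): uniformly for $\theta$ in compact subsets of $(0,\pi)$,
\begin{equation}\label{eq:laplace}
P_n(\cos\theta)=\sqrt{\frac2{\pi n\sin\theta}}\,\cos\Bigl(\bigl(n+\tfrac12\bigr)\theta-\frac\pi4\Bigr)+O(n^{-3/2}).
\end{equation}
\item Bernstein's inequality $\sqrt{\sin\theta}\,|P_n(\cos\theta)|\le\sqrt{2/(\pi n)}$ for $n\ge1$ and $0\le\theta\le\pi$ \cite[Theorem 7.3.3]{szego}, used only for Theorem~\ref{thm:dini}. It implies
\begin{equation}\label{eq:bern}
\sqrt n\,|\ell_n(u)|\le(u(1-u))^{-1/4},\qquad 0<u<1.
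\end{equation}
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

\begin{proof}
Duality and the substitution $u=\tilde F(y)$ in \eqref{eq:Q} give $\ip{\tilde q_K}{b_{m,K}}=\Q_K(m)=\ip{\tilde q}{b_{m,K}}$. The $b_{m,K}$ span the polynomials of degree at most $K$, so $\ip{\tilde q_K}{\ell_n}=c_n$ for $n\le K$. Now expand $\tilde q_K$ in the orthogonal basis $\ell_0,\dots,\ell_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

\begin{proof}
\textbf{(i) An explicit example.} The function $p=(\tilde F^{1/4})'$ is a continuous pdf, and $\tilde q(u)=au^{a-1}$ with $a=\frac14$. Insert Rodrigues' formula into $c_K$ and integrate by parts $K$ times. Every boundary term vanishes at $u=1$ and is $O(u^a)$ as $u\to0$. Hence
\[
c_K=\frac a{K!}\Bigl(\prod_{j=1}^K(j-a)\Bigr)\int_0^1u^{a-1}(1-u)^K\dd u
=\prod_{j=1}^K\frac{j-a}{j+a}=\prod_{j=1}^K\frac{4j-1}{4j+1}.
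\]
For $j\ge1$ we have
\[
\Bigl(\frac{4j-1}{4j+1}\Bigr)^2\ge\frac{2j-1}{2j+1},\qquad
\Bigl(\frac{2j-1}{2j}\Bigr)^2\ge\frac{4j-3}{4j+1},
\]
since after cross-multiplication the left sides exceed the right sides by $2$ and by $1$, respectively. The products of the right sides telescope. For even $K$ we obtain
\begin{equation}\label{eq:lower}
c_K\ge(2K+1)^{-1/2},\qquad |P_K(0)|\ge(2K+1)^{-1/2}.
\end{equation}
As $\tilde F(x_0)=\frac12$ and $\ell_K(\frac12)=P_K(0)$, Theorem~\ref{thm:proj} gives
\[
|p_K(x_0)-p_{K-1}(x_0)|=\tilde p(x_0)\,(2K+1)\,c_K\,|P_K(0)|\ge\tilde p(x_0).
\]

\medskip\noindent
\textbf{(ii) A bounded continuous ratio.} On the real Banach space $C([0,1])$ consider the functionals $\Lambda_Kf=\sum_{n=0}^K(2n+1)\ip f{\ell_n}\ell_n(\frac12)$. The norm of $\Lambda_K$ is the $L^1$ norm of the kernel \eqref{eq:CD} at $t=\frac12$. For even $K\ge2$ this is
\[
\|\Lambda_K\|=(K+1)|P_K(0)|\int_0^1\frac{|P_{K+1}(v)|}{v}\dd v
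\ge\sqrt{\frac{K+1}2}\int_{1/K}^1\frac{|P_{K+1}(\sin\varphi)|}{2\varphi}\dd\varphi .
\]
Here we used \eqref{eq:lower}, the substitution $v=\sin\varphi$, and $\cot\varphi\ge1/(2\varphi)$ on $(0,1]$. Since $K+1$ is odd, \eqref{eq:laplace} with $\theta=\frac\pi2-\varphi$ gives, uniformly for $0\le\varphi\le1$,
\[
|P_{K+1}(\sin\varphi)|\ge\sqrt{\frac2{\pi(K+1)}}\,\bigl|\sin\bigl((K+\tfrac32)\varphi\bigr)\bigr|-O(K^{-3/2}).
\]
Consequently, along even $K$,
\[
\|\Lambda_K\|\ge\frac1{2\sqrt\pi}\int_2^K\frac{|\sin s|}s\dd s-O\Bigl(\frac{\log K}K\Bigr)\longrightarrow\infty .
\]
The uniform boundedness principle provides $f\in C([0,1])$ with $\Lambda_Kf$ unbounded. Because $\Lambda_K1=1$, we may subtract a constant and rescale so that $\int_0^1f=0$ and $|f|\le\frac12$. Take $\tilde q=1+f$. Then $p_K(x_0)=\tilde p(x_0)(1+\Lambda_Kf)$ is unbounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

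\begin{proof}
\textbf{Eigenvalues.} Let $M_Kf(t)=\int_0^1\kappa_K(t,u)f(u)\dd u$, so that $p_K^+=\tilde p\cdot((M_K\tilde q)\circ\tilde F)$. The beta and binomial moments are
\begin{gather*}
(K+1)\int_0^1b_{m,K}(u)\,u^n\dd u=\prod_{i=1}^n\frac{m+i}{K+1+i},\\
\sum_{m=0}^Km(m-1)\cdots(m-j+1)\,b_{m,K}(t)=K(K-1)\cdots(K-j+1)\,t^j .
\end{gather*}
Expanding $\prod_{i=1}^n(m+i)$ in falling factorials shows that $M_K$ maps $u^n$ to $\lambda_nt^n$ plus terms of lower degree, where $\lambda_n=\prod_{i=1}^n\frac{K+1-i}{K+1+i}$. The kernel is symmetric, so $\ip{M_K\ell_n}g=\ip{\ell_n}{M_Kg}=0$ for every polynomial $g$ of degree less than $n$. Hence $M_K\ell_n=\lambda_n\ell_n$.

\medskip\noindent
\textbf{The weights.} The polynomial $M_K\tilde q$ has degree at most $K$, and symmetry gives $\ip{M_K\tilde q}{\ell_n}=\lambda_nc_n$. Since $\lambda_{K+1}=0$, summation by parts and Theorem~\ref{thm:proj} yield
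\[
M_K\tilde q=\sum_{n=0}^K\lambda_n(2n+1)c_n\ell_n=\sum_{j=0}^K(\lambda_j-\lambda_{j+1})\,\tilde q_j .
\]
The differences $\lambda_j-\lambda_{j+1}$ equal $w_{j,K}>0$, and their sum is $\lambda_0=1$.

\medskip\noindent
\textbf{The limit.} Suppose that $p_j(x)\ge\alpha$ for all $j\ge J$. For $K\ge J$,
\[
p_K^+(x)\ge\alpha+\sum_{j<J}w_{j,K}\bigl(p_j(x)-\alpha\bigr).
\]
The sum tends to $0$ because $w_{j,K}\le(2j+2)/(K+2)$. Theorem~\ref{thm:main} then gives $p(x)\ge\alpha$, which proves the inequality for the lower limit. The argument for the upper limit is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dini}}\label{app:dini}

\begin{proof}
Put $g(u)=(\tilde q(u)-\tilde q(t))/(t-u)$. The kernel \eqref{eq:CD} has integral one in $u$. Integrating it against $\tilde q(u)-\tilde q(t)$ therefore gives
\[
\tilde q_K(t)-\tilde q(t)=\frac{K+1}2\Bigl(\ell_K(t)\ip g{\ell_{K+1}}-\ell_{K+1}(t)\ip g{\ell_K}\Bigr).
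\]
By \eqref{eq:bern}, $\ell_n(t)=O(n^{-1/2})$, so it suffices to show that $\sqrt n\,\ip g{\ell_n}\to0$. For $R>0$, apply Bessel's inequality to $g\mathbf 1_{\{|g|\le R\}}$ and \eqref{eq:bern} to the remainder:
\[
\limsup_{n\to\infty}\sqrt n\,|\ip g{\ell_n}|\le\int_{\{|g|>R\}}\frac{|g(u)|}{(u(1-u))^{1/4}}\dd u .
\]
By \eqref{eq:dini}, the right side tends to $0$ as $R\to\infty$.
\end{proof}

\section{Limitations}

Theorem~\ref{thm:main} concerns the corrected formula \eqref{eq:plus}. For the printed formula \eqref{eq:dual}, convergence requires an extra hypothesis, and \eqref{eq:dini} is only shown to be sufficient. All results are univariate and use the exact $\Q_K$, $\tilde p$ and $\tilde F$, so sampling error is not addressed. Theorem numbers and corrections refer to the June 2025 arXiv text \cite{source}. We have not examined the full text of the conference version \cite{conf}, whose statements may differ.

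\end{document}
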